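\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
{\theorembodyfont{\rmfamily}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}}
\def\proof{\noindent{\it Proof}. \ignorespaces}
\def\endproof{\ensuremath{\quad\hfill\blacksquare}\par\medskip}

\begin{document}
\title{A square-root law for the length of PALM trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

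\begin{abstract}\noindent
Wang and Wang bound the length of a PALM trajectory by the exact modulus of the generalized concave Kurdyka-\L ojasiewicz (KL) property times a constant that is linear in a condition number $\kappa$. We replace this constant by $(1+\sqrt2)\sqrt\kappa$, and the exact modulus by a quantity that is no larger and needs no concavity. The order $\sqrt\kappa$ is optimal in every parameter regime, and we find the exact leading term of the best constant when the coupling is strong. For more than two blocks, the square-root law holds if and only if the coupling graph is consistently ordered in the sense of Young. For every other graph the best constant is linear in $\kappa$.
\end{abstract}

\section{Introduction}

The KL property is the standard tool for proving that a nonconvex descent method has finite length. A central example is the proximal alternating linearized minimization (PALM) algorithm of Bolte, Sabach and Teboulle~\cite{BST} for minimizing $\Psi(x,y)=f(x)+g(y)+F(x,y)$. Let $M$ be a Lipschitz constant of $\nabla F$, let $\rho_1$ be the sufficient decrease constant, and let $\rho_2$ bound the proximal parameters. Wang and Wang~\cite[Theorem 4.5]{WW} proved that if $\Psi$ is a generalized concave KL function, then every bounded PALM sequence satisfies, for large $l$,
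\begin{equation}\label{old}
\sum_{k\ge l}\norm{z^{k+1}-z^k}\le C\,\tilde\varphi\big(\Psi(z^l)-\mu\big)+\norm{z^l-z^{l-1}},\qquad C=\frac{2(2M+3\rho_2)}{\rho_1}.
\end{equation}
Here $\mu=\lim_k\Psi(z^k)$, and the exact modulus $\tilde\varphi$ is the smallest concave desingularizing function. The constant $C$ lies between $4\kappa$ and $6\kappa$, where
\[\kappa=\frac{M+\rho_2}{\rho_1}.\]
The bound (\ref{old}) is optimized over the desingularizing function while the usual KL argument, and hence $C$, is kept fixed. This leaves the following question:
\begin{equation}\label{question}
\emph{What is the best constant in the length bound for PALM?}
\end{equation}

Throughout, $\R^n$ carries the Euclidean norm, $\overline\R=(-\infty,\infty]$, and $[f\le r]=\{x:f(x)\le r\}$, with similar notation for other inequalities. For a set $S$, its indicator function is $\iota_S$, and $S_\varepsilon=\{x:\dist(x,S)<\varepsilon\}$. For $\eta\in(0,\infty]$, let $\mathcal D_\eta$ be the class of continuous, strictly increasing functions $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ whose left derivative $\varphi'_-$ exists and is finite and positive on $(0,\eta)$. It contains the classical $C^1$ desingularizing functions, concave or not, and the nonsmooth concave ones of~\cite{WW}.

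\begin{defn}
Let $f:\R^n\to\overline\R$ be proper and lower semicontinuous (lsc), and let $\partial f$ be its limiting subdifferential. We call $\varphi\in\mathcal D_\eta$ a desingularizing function of $f$ on $U$ at level $\mu$ if
\[\varphi'_-\big(f(x)-\mu\big)\,\dist\big(0,\partial f(x)\big)\ge1\qquad\text{for all }x\in U\cap[\mu<f<\mu+\eta].\]
We say that $f$ has the KL property at $\bar x\in\dom f$ if it has a desingularizing function on a neighborhood of $\bar x$ at level $f(\bar x)$.
\end{defn}

The KL inequality goes back to \L ojasiewicz~\cite{Loj} and Kurdyka~\cite{Kur}. The abstract convergence theorems of Attouch, Bolte and Svaiter~\cite{ABS} and of Lewis and Tian~\cite{LT} use a concave $\varphi$, and their arguments give a constant linear in $\kappa$ when applied to PALM. Length bounds for the gradient method appear in~\cite{GBR,Josz}. Closest to our method is the work of Bolte, Daniilidis, Ley and Mazet~\cite[Section 3.4]{BDLM}, who treat the proximal point algorithm without concavity by viewing each step as a projection onto a sublevel set. We adapt that idea to PALM, whose steps are not such projections. A difference between two and three blocks is familiar from stationarity results for coordinate descent~\cite{Powell,GS}. To our knowledge, neither a square-root length bound for PALM nor matching lower bounds have been published.

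Our main contributions are the following.
\begin{itemize}
\item Theorem~\ref{main}(iv) shows that, for two blocks,
\[\sum_{k\ge l}\norm{z^{k+1}-z^k}\le(1+\sqrt2)\sqrt\kappa\;V\big(\Psi(z^l)-\mu\big)+\sqrt{\rho_2/\rho_1}\,\norm{z^l-z^{l-1}}.\]
The sublevel modulus $V$ satisfies $V\le\tilde\varphi$ near $0$, and it is finite there for every KL function, concave or not. Theorem~\ref{main}(ii) gives a second bound, with no additive term and a constant smaller than $C$.
\item Theorem~\ref{optimal} answers (\ref{question}). The best constant is of order $\sqrt\kappa$, even under the hypotheses of~\cite{WW}. For the modulus $V$ it equals $\sqrt{M/\rho_1}+O(\sqrt{\rho_2/\rho_1})$.
\item Theorems~\ref{main}(iii) and~\ref{optimal} classify all coupling graphs on $p$ blocks. The best constant grows like $\sqrt M$ if the graph is consistently ordered, and like $M$ otherwise.
\end{itemize}

Section~\ref{sec:pre} collects the facts we need, and Section~\ref{sec:mod} studies the sublevel modulus. The upper bounds are proved in Section~\ref{sec:palm} and the lower bounds in Section~\ref{sec:low}. Section~\ref{sec:end} lists some remaining questions.

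\section{Preliminaries}\label{sec:pre}

\subsection{Elements of variational analysis}

We use Fr\'echet and limiting subgradients as in~\cite{RW}. A point $x$ is stationary for $f$ if $0\in\partial f(x)$.

\begin{fact}\label{fermat}\emph{\cite[Theorem 10.1, Exercise 10.10]{RW}}
Let $f$ be proper and lsc, and let $\lambda\ge0$. If $\bar x\in\dom f$ is a local minimizer of $f+\lambda\norm{\cdot-\bar x}$, then $\dist(0,\partial f(\bar x))\le\lambda$.
\end{fact}

\begin{fact}\label{descent}\emph{(Descent lemma)}
If $h$ is $C^1$ and $\nabla h$ is $L$-Lipschitz on the segment $[x,y]$, then $|h(y)-h(x)-\ip{\nabla h(x)}{y-x}|\le\frac L2\norm{y-x}^2$.
\end{fact}

\subsection{The exact modulus}

\begin{fact}\label{exact}\emph{\cite[Proposition 3.9, Lemma 4.4]{WW}}
Let $f$ be proper, lsc and equal to $\mu$ on a compact set $\Omega\subseteq\dom\partial f$. Suppose that $f$ has a concave desingularizing function in $\mathcal D_\eta$ on a neighborhood $U$ of $\Omega$ at level $\mu$. Then the exact modulus $\tilde\varphi$ with respect to $U$ and $\eta$ is the pointwise infimum of all such functions.
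\end{fact}

We use no other property of $\tilde\varphi$, so the reader may take this as its definition.

\section{The sublevel modulus}\label{sec:mod}

In this section $f:\R^n\to\overline\R$ is proper and lsc, and $\Omega$ is a nonempty compact set on which $f=\mu\in\R$. The next quantity is a localized form of Moreau's retraction of a moving set~\cite{Moreau}, applied to the sublevel sets of $f$.

\begin{defn}
The sublevel modulus of $f$ on a neighborhood $U$ of $\Omega$ is
\[V_U(t)=\sup\sum_{j=1}^m\dist\big(u_j,[f\le\mu+t_j]\big),\qquad t\ge0,\]
where the supremum is over all $m\ge1$, $t\ge t_0\ge\dots\ge t_m\ge0$ and $u_j\in U\cap[f\le\mu+t_{j-1}]$.
\end{defn}

Clearly $V_U(t)$ increases with $t$ and with $U$. Part (ii) below is a local version of the error bound in~\cite{AC} and~\cite[Corollary 4]{BDLM}. We include the proof because $\varphi$ has only a left derivative.

\begin{proposition}\label{modulus}
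The following assertions hold.
\begin{itemize}
\item[(i)] Let $\psi:[0,t]\to[0,\infty)$ be nondecreasing. If $\dist(u,[f\le\mu+s])\le\psi(r)-\psi(s)$ whenever $u\in U$, $r=f(u)-\mu$ and $0\le s<r\le t$, then $V_U(t)\le\psi(t)$.
\item[(ii)] If $\varphi\in\mathcal D_\eta$ is a desingularizing function on $\Omega_{2\varepsilon}$ at level $\mu$, then $V_{\Omega_\varepsilon}(t)\le\varphi(t)$ whenever $t<\eta$ and $\varphi(t)<\varepsilon$. In particular, in the setting of Fact~\ref{exact} with $\Omega_{2\varepsilon}\subseteq U$, we have $V_{\Omega_\varepsilon}\le\tilde\varphi$ near $0$.
\item[(iii)] If $f$ has the KL property at every point of $\Omega$, then $V_{\Omega_\varepsilon}(t)<\infty$ for some $\varepsilon,t>0$.
\end{itemize}
\end{proposition}

\proof (i) The $j$th term in the definition of $V_U(t)$ is at most $\psi(t_{j-1})-\psi(t_j)$, and these bounds telescope.

(ii) Assume $\mu=0$. Let $u\in\Omega_\varepsilon$ with $0\le s<r=f(u)\le t$, and let $\varphi(t)/\varepsilon<\theta<\theta'<1$. The lsc coercive function
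\[v\mapsto\varphi\big(\max\{f(v),s\}\big)-\varphi(s)+\theta\norm{v-u}\]
has a minimizer $\bar v$ on the closed set $[f\le r]$. Comparison with $u$ gives $\theta\norm{\bar v-u}\le\varphi(r)-\varphi(s)$, so $\bar v\in\Omega_{2\varepsilon}$.

Suppose that $\bar r=f(\bar v)>s$. If $v$ is near $\bar v$ and $f(v)<\bar r$, then $f(v)$ is near $\bar r$ by lower semicontinuity. Hence
\[\frac{\theta}{\theta'}\,\varphi'_-(\bar r)\big(\bar r-f(v)\big)\le\varphi(\bar r)-\varphi\big(f(v)\big)\le\theta\norm{v-\bar v}.\]
Thus $\bar v$ is a local minimizer of $f+\theta'\norm{\cdot-\bar v}/\varphi'_-(\bar r)$. By Fact~\ref{fermat}, this contradicts the KL inequality. So $f(\bar v)\le s$. Letting $\theta\to1$ gives $\dist(u,[f\le s])\le\varphi(r)-\varphi(s)$, and (i) applies. The last claim follows by taking the infimum over concave $\varphi$.

(iii) As in~\cite[Lemma 6]{BST}, cover $\Omega$ by finitely many open sets that carry desingularizing functions. The sum of these functions is desingularizing on some $\Omega_{2\varepsilon}$. Now apply (ii).\endproof

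The next example shows that $V_U$ can be finite when $\tilde\varphi$ does not exist. It also shows that the usual KL argument cannot dispense with concavity.

\begin{example}\label{nonconcave}
Let $\psi$ be an increasing homeomorphism of $[0,\infty)$ that is $C^1$ on $(0,\infty)$, with $\psi'>0$ and $\psi(1/k)=\psi'(1/k)=1/k$ for all integers $k\ge1$. Put $f(x,y)=\psi(|x|)$. Then $\psi^{-1}$ is desingularizing on $\R^2$ at level $0$. A concave desingularizing function at $(0,y)$ would satisfy $\varphi(1/k)\ge\varphi'_-(1/k)/k\ge1$ for large $k$, so there is none.

Now let $z^k=(1/k,y_k)$, where $(y_k)$ is bounded and divergent and $|y_{k+1}-y_k|=1/k$. Then
\[f(z^k)-f(z^{k+1})\ge\tfrac14\norm{z^{k+1}-z^k}^2,\qquad\norm{\nabla f(z^{k+1})}\le\norm{z^{k+1}-z^k}.\]
So this divergent sequence satisfies the sufficient decrease and relative error conditions of~\cite{ABS,BST}.
\end{example}

\section{The PALM algorithm revisited}\label{sec:palm}

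\subsection{The algorithm and its coupling graph}

Let $p\ge2$ and $z=(x_1,\dots,x_p)$, and consider
\[\Psi(z)=F(z)+f(z),\qquad f(z)=\sum_{i=1}^pf_i(x_i),\]
where $F$ is $C^1$ and each $f_i$ is proper and lsc. Write $z^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_p^k)$, so that $z^{k,0}=z^k$ and $z^{k,p}=z^{k+1}$.

\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{PALM.} Start from $z^0\in\dom\Psi$. For $k=0,1,\dots$ and $i=1,\dots,p$, set $g_i^k=\nabla_iF(z^{k,i-1})$ and choose
\begin{equation}\label{step}
x_i^{k+1}\in\mathop{\rm argmin}_u\Big\{f_i(u)+\ip{g_i^k}{u-x_i^k}+\frac{c_i^k}2\norm{u-x_i^k}^2\Big\}.
\end{equation}}}\end{center}

Requiring $z^0\in\dom\Psi$ loses nothing, since $z^1\in\dom\Psi$ in any case. We make the following assumptions.
\begin{itemize}
\item[(A1)] $\Psi$ and each $f_i$ are bounded below.
\item[(A2)] With the other blocks frozen as in $z^{k,i-1}$, the map $\nabla_iF$ is $L_i^k$-Lipschitz in block $i$.
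\item[(A3)] There are $0<\rho_1<\rho_2$ with $L_i^k+\rho_1\le c_i^k\le\rho_2$ for all $i$ and $k$.
\item[(A4)] $\nabla F$ is Lipschitz on bounded sets.
\end{itemize}
For $p=2$ and $c_i^k=\gamma_iL_i^k$, these follow from the assumptions of~\cite{BST,WW}, with the same $\rho_1$ and $\rho_2$.

For a bounded PALM sequence, let $\Omega$ be its set of cluster points. Put $\mu=\inf_k\Psi(z^k)$, $\Delta_i^k=\Psi(z^{k,i-1})-\Psi(z^{k,i})$, and
\[T_l=\sum_{k\ge l}\norm{z^{k+1}-z^k},\qquad E_l=\sup_{k\ge l-1}\sqrt{\frac{2\big(\Psi(z^k)-\Psi(z^{k+1})\big)}{\rho_1}}.\]
The next lemma is the $p$-block form of~\cite[Lemmas 3 and 5]{BST}.

\begin{lemma}\label{basic}
Let (A1)--(A4) hold and let $(z^k)$ be bounded. Then $\Delta_i^k\ge\frac{\rho_1}2\norm{x_i^{k+1}-x_i^k}^2$. Hence $\Psi(z^k)\downarrow\mu$, $z^{k+1}-z^k\to0$, and $\norm{z^{k+1}-z^k}\le E_l$ for $k\ge l-1$. The set $\Omega$ is nonempty and compact, $\dist(z^k,\Omega)\to0$, and every $z^*\in\Omega$ is stationary with $\Psi(z^*)=\mu$.
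\end{lemma}

\proof Take $u=x_i^k$ in (\ref{step}) and use Fact~\ref{descent} to get the first inequality. Only the last assertion needs further proof. Let $z^k\to z^*$ along a subsequence. Along it, (\ref{step}) gives, for every $u$,
\[f_i(x_i^*)\le\liminf f_i(x_i^{k+1})\le\limsup f_i(x_i^{k+1})\le f_i(u)+\ip{\nabla_iF(z^*)}{u-x_i^*}+\frac{\rho_2}2\norm{u-x_i^*}^2.\]
The choice $u=x_i^*$ shows that $\Psi(z^*)=\mu$. General $u$ shows that $-\nabla_iF(z^*)$ is a Fr\'echet subgradient of $f_i$ at $x_i^*$ for each $i$.\endproof

Part (ii) of the next definition is Young's notion from the theory of successive overrelaxation~\cite{Young}.

\begin{defn}
Let $G$ be a graph on $\{1,\dots,p\}$.

(i) $F$ is coupled along $G$ if $\nabla_iF$ does not depend on $x_j$ whenever $j\ne i$ is not a neighbor of $i$.

(ii) $G$ is consistently ordered if there are $N\ge1$ and labels $n_1,\dots,n_p\in\{0,\dots,N\}$ such that $n_j=n_i+1$ for every edge $\{i,j\}$ with $i<j$. We then put $\nu=\lfloor N/2\rfloor+1$.
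\end{defn}

A single edge is consistently ordered with $\nu=1$, which covers every two-block problem. So is a bipartite graph numbered one side after the other. Forests in any order and grids in lexicographic order are also consistently ordered. A triangle is not, and neither is the cycle $1,2,3,4$.

\subsection{Comparing a step with the distance to a sublevel set}

In this subsection (A1)--(A4) hold, $(z^k)$ is bounded, and $\nabla F$ is $M$-Lipschitz on an open neighborhood $U$ of $\Omega$. We set
\[\Lambda=M+\rho_2,\qquad\beta=\min\{\Lambda,2\rho_2\},\qquad\Gamma=\frac{\sqrt\beta+\sqrt{\beta+\Lambda}}{\sqrt{\rho_1}}.\]
Then $\kappa=\Lambda/\rho_1$, and
\begin{equation}\label{Gamma}
\Gamma\le(1+\sqrt2)\sqrt\kappa,\qquad\Gamma\le\sqrt{M/\rho_1}+4\sqrt{\rho_2/\rho_1}.
\end{equation}

Our first comparison holds for any coupling. The dyadic estimate in its proof is due to Cheung and Cole~\cite{CC}; see~\cite{SH} for the quadratic case.

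\begin{lemma}\label{sweep}
For all large $k$,
\[\norm{z^{k+1}-z^k}\le\Big(\sqrt\kappa+\frac{2M\lceil\log_2p\rceil}{\rho_1}\Big)\dist\big(z^k,[\Psi\le\Psi(z^{k+1})]\big).\]
\end{lemma}

\proof Let $d=\norm{z^{k+1}-z^k}$. For large $k$, the closed ball of radius $d$ about $z^k$ lies in $U$. For $0\le a<b\le p$, put $R(a,b)^2=\sum_{i=a+1}^b\norm{g_i^k-\nabla_iF(z^{k,a})}^2$. Then $R(a,a+1)=0$, and for $a<m<b$,
\[R(a,b)\le\big(R(a,m)^2+R(m,b)^2\big)^{1/2}+M\norm{z^{k,m}-z^{k,a}}.\]
The vectors $z^{k,m}-z^{k,a}$ and $z^{k,b}-z^{k,m}$ are orthogonal. So bisection and induction give $R(a,b)\le nM\norm{z^{k,b}-z^{k,a}}$ whenever $b-a\le2^n$. In particular, $g^k=(g_i^k)_i$ satisfies $\norm{g^k-\nabla F(z^k)}\le M\lceil\log_2p\rceil d$.

Let $u$ be a point of $[\Psi\le\Psi(z^{k+1})]$ nearest to $z^k$, and let $\delta=\norm{u-z^k}\le d$. Apply Fact~\ref{descent} in each block, then (\ref{step}), and then Fact~\ref{descent} on $[z^k,u]$:
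\begin{align*}
\Psi(z^{k+1})+\frac{\rho_1}2d^2&\le F(z^k)+f(u)+\ip{g^k}{u-z^k}+\frac{\rho_2}2\delta^2\\
&\le\Psi(u)+\frac\Lambda2\delta^2+M\lceil\log_2p\rceil d\,\delta.
\end{align*}
Since $\Psi(u)\le\Psi(z^{k+1})$, solving this quadratic inequality for $d$ gives the claim.\endproof

The term $Md\delta$ above arises because the block gradients are evaluated at different points. When there are two alternating groups of blocks, it can be avoided by working at the point between two consecutive updates. A consistent ordering creates this situation after a shift in time.

Suppose that $F$ is coupled along a consistently ordered graph. Assign the time $2k+n_i$ to the update $x_i^k\mapsto x_i^{k+1}$. For $\tau\ge0$, define $w^\tau$ by
\[w_i^\tau=x_i^{\max\{0,\lceil(\tau-n_i)/2\rceil\}},\qquad\text{and put }d^\tau=w^{\tau+1}-w^\tau.\]
Passing from $w^\tau$ to $w^{\tau+1}$ performs exactly the updates with time $\tau$. If $\tau=2k+n_i$, then $w^\tau$ contains $x_i^k$. It also contains $x_j^{k+1}$ for each neighbor $j<i$, and $x_j^k$ for each neighbor $j>i$. So $w^\tau$ and $z^{k,i-1}$ agree on all blocks on which $\nabla_iF$ depends.

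Let $X_\tau$ be the subspace of vectors supported on the blocks $i$ with $n_i\equiv\tau\pmod2$. No two of these blocks are neighbors, so $v\mapsto F(w^\tau+v)$ is a sum of functions of single blocks on $X_\tau$. Each update therefore lowers $\Psi$ by the same amount $\Delta_i^k$ as in the original order. Since $w^0=z^0$,
\begin{equation}\label{values}
\Psi(w^\tau)-\mu=\sum_{2k+n_i\ge\tau}\Delta_i^k.
\end{equation}
Lemma~\ref{basic} also gives $d^\tau\to0$ and $\dist(w^\tau,\Omega)\to0$.

For $\tau\ge N$, every block of $X_\tau$ is updated at time $\tau$. Let $C_\tau$ multiply each such block by the parameter $c_i^k$ of its update. Define the majorization gap
\[h_\tau(v)=F(w^\tau)+\ip{\nabla F(w^\tau)}v+\tfrac12\ip{C_\tau v}v-F(w^\tau+v),\qquad v\in X_\tau.\]
By (A2) and (A3), $h_\tau(v)\ge\frac{\rho_1}2\norm v^2$. By (\ref{step}), $d^\tau$ minimizes
\begin{equation}\label{model}
\Psi(w^\tau+v)+h_\tau(v)=F(w^\tau)+f(w^\tau+v)+\ip{\nabla F(w^\tau)}v+\tfrac12\ip{C_\tau v}v
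\end{equation}
over $X_\tau$. Thus $e_\tau=\sqrt{2h_\tau(d^\tau)}$ satisfies
\begin{equation}\label{sandwich}
\rho_1\norm{d^\tau}^2\le e_\tau^2\le2\big(\Psi(w^\tau)-\Psi(w^{\tau+1})\big).
\end{equation}

\begin{lemma}\label{half}
Let $\delta_\tau=\dist(w^\tau,[\Psi\le\Psi(w^{\tau+1})])$. For all large $\tau$, we have $e_\tau\le\sqrt\beta\,\norm{d^\tau}$ and
\begin{equation}\label{key}
e_\tau^2\le\Lambda\delta_\tau^2+2\sqrt\beta\,e_{\tau-1}\delta_\tau.
\end{equation}
\end{lemma}

\proof For large $\tau$, the closed ball of radius $2\norm{d^\tau}$ about $w^\tau$ lies in $U$. So $\nabla h_\tau$ is $\Lambda$-Lipschitz on $\{v\in X_\tau:\norm v\le2\norm{d^\tau}\}$. It is also $2\rho_2$-Lipschitz, because $h_\tau$ is separable and $c_i^k+L_i^k\le2\rho_2$. Hence it is $\beta$-Lipschitz there. As $h_\tau(0)=0$ and $\nabla h_\tau(0)=0$, the first claim follows, and $a^\tau=\nabla h_\tau(d^\tau)$ satisfies $\norm{a^\tau}\le\beta\norm{d^\tau}$. By Fact~\ref{descent},
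\[0\le h_\tau(d^\tau-a^\tau/\beta)\le\frac{e_\tau^2}2-\frac{\norm{a^\tau}^2}{2\beta},\qquad\text{so }\norm{a^\tau}\le\sqrt\beta\,e_\tau.\]

Let $u$ be a point of $[\Psi\le\Psi(w^{\tau+1})]$ nearest to $w^\tau$, and note that $\delta_\tau\le\norm{d^\tau}$. Write $u=w^\tau+v+v'$ with $v\in X_\tau$ and $v'\in X_{\tau-1}$. Comparing $d^\tau$ with $v$ in (\ref{model}) gives
\[\Psi(w^{\tau+1})+\frac{e_\tau^2}2\le F(w^\tau)+f(w^\tau+v)+\ip{\nabla F(w^\tau)}v+\frac{\rho_2}2\norm v^2.\]
Next compare $d^{\tau-1}$ with $d^{\tau-1}+v'$ in (\ref{model}) at time $\tau-1$. The vectors $\nabla F(w^{\tau-1})+C_{\tau-1}d^{\tau-1}$ and $\nabla F(w^\tau)+a^{\tau-1}$ have the same component in $X_{\tau-1}$. Hence
\[f(w^\tau)\le f(w^\tau+v')+\ip{\nabla F(w^\tau)+a^{\tau-1}}{v'}+\frac{\rho_2}2\norm{v'}^2.\]
Separability gives $f(w^\tau+v)+f(w^\tau+v')=f(u)+f(w^\tau)$. Adding the two inequalities and applying Fact~\ref{descent} on $[w^\tau,u]$, we obtain
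\[\Psi(w^{\tau+1})+\frac{e_\tau^2}2\le\Psi(u)+\frac\Lambda2\delta_\tau^2+\norm{a^{\tau-1}}\,\delta_\tau.\]
Since $\Psi(u)\le\Psi(w^{\tau+1})$, this proves (\ref{key}).\endproof

\subsection{The square-root bound for the length of the trajectory}

\begin{theorem}\label{main}
Let (A1)--(A4) hold and let $(z^k)$ be a bounded PALM sequence. Let $U$ be an open neighborhood of $\Omega$ on which $\nabla F$ is $M$-Lipschitz. Suppose that the sublevel modulus $V=V_U$ of $\Psi$ is finite at some $t>0$. Such $U$ and $M$ exist whenever $\Psi$ has the KL property, concave or not, at each point of $\Omega$. Then the following hold.
\begin{itemize}
\item[(i)] The sequence has finite length and converges to a stationary point of $\Psi$.
\item[(ii)] For all large $l$,
\[T_l\le\Big(\sqrt\kappa+\frac{2M\lceil\log_2p\rceil}{\rho_1}\Big)V\big(\Psi(z^l)-\mu\big).\]
\item[(iii)] If $F$ is coupled along a consistently ordered graph, then for all large $l$,
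\[T_l\le\sqrt\nu\,\Gamma\,V\big(\Psi(z^l)-\mu\big)+(2\nu-1)E_l.\]
\item[(iv)] If $p=2$, then for all large $l$,
\[T_l\le\Gamma\,V\big(\Psi(z^l)-\mu\big)+\sqrt{\rho_2/\rho_1}\,\norm{z^l-z^{l-1}}.\]
\end{itemize}
\end{theorem}

\proof The existence claim follows from Proposition~\ref{modulus}(iii) and (A4).

(i) and (ii). For large $l$, all $z^k$ with $k\ge l$ lie in $U$. By the definition of $V$, the distances in Lemma~\ref{sweep} for $k\ge l$ sum to at most $V(\Psi(z^l)-\mu)$, which is finite for large $l$. This proves (ii), and (i) follows from Lemma~\ref{basic}.

(iii) Put $\sigma=\sqrt\beta+\sqrt{\beta+\Lambda}$ and $q=\sqrt\beta/\sigma$. Then $\sigma^2=\Lambda+2\sqrt\beta\,\sigma$ and $q/(1-q)=\sqrt{\beta/(\beta+\Lambda)}\le1/\sqrt2$. By (\ref{key}) and the arithmetic-geometric mean inequality,
\[e_\tau\le\frac12\Big(\sigma\delta_\tau+\frac{\Lambda\delta_\tau+2\sqrt\beta\,e_{\tau-1}}\sigma\Big)=q\,e_{\tau-1}+(1-q)\,\sigma\delta_\tau.\]
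Let $l$ be large and $\tau_0=2l+N-1$. Every update with time at least $\tau_0$ has $k\ge l$, so (\ref{values}) gives $\Psi(w^{\tau_0})\le\Psi(z^l)$. Hence $\sum_{\tau\ge\tau_0}\delta_\tau\le V(\Psi(z^l)-\mu)$. Sum the last display over $\tau_0\le\tau\le\tau_1$, absorb the term $q\sum e_\tau$ on the left, and let $\tau_1\to\infty$. With (\ref{sandwich}), this yields
\begin{equation}\label{wlength}
\sum_{\tau\ge\tau_0}\norm{d^\tau}\le\Gamma\,V\big(\Psi(z^l)-\mu\big)+\frac{e_{\tau_0-1}}{\sqrt{2\rho_1}}.
\end{equation}

It remains to return to the original order. The updates with time $\tau_0-1$ have $l-1\le k\le l+\nu-2$. So (\ref{values}) and (\ref{sandwich}) give $e_{\tau_0-1}^2\le\nu\rho_1E_l^2$. For $k\ge l+\nu-1$, all updates of sweep $k$ have time at least $\tau_0$. Split each such $z^{k+1}-z^k$ into pieces according to the labels $n_i$. Each $d^\tau$ contains at most $\nu$ of these pieces, and they are orthogonal. The triangle and Cauchy--Schwarz inequalities therefore give
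\[T_l\le(\nu-1)E_l+\sqrt\nu\sum_{\tau\ge\tau_0}\norm{d^\tau}.\]
Together with (\ref{wlength}), this proves (iii).

(iv) Take $n_1=0$ and $n_2=1$. Then $\nu=1$, $\tau_0=2l$ and $w^{2k}=z^k$, so $T_l\le\sum_{\tau\ge\tau_0}\norm{d^\tau}$. By Lemma~\ref{half}, $e_{2l-1}\le\sqrt{2\rho_2}\,\norm{z^l-z^{l-1}}$. Insert this in (\ref{wlength}).\endproof

\begin{remark}
We compare with (\ref{old}), taking the bounded set that defines $M$ in~\cite{WW} to be a neighborhood of $\Omega$. By Proposition~\ref{modulus}(ii), $V\le\tilde\varphi$ near $0$ once $U$ is small enough. For $p=2$, the constant in (ii) is at most $(3M+\rho_2)/\rho_1<C$, and there is no additive term. So (ii) improves (\ref{old}) for all parameter values. Assertion (iv) lowers the main constant to at most $(1+\sqrt2)\sqrt\kappa$. Its additive term has the larger coefficient $\sqrt{\rho_2/\rho_1}$, which does not depend on $M$.
\end{remark}

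\section{Optimality of the constants}\label{sec:low}

Fix a graph $G$ with at least one edge, $M>0$, and $0<\rho_1<\rho_2$. Consider all instances of Theorem~\ref{main} with these parameters and with $F$ coupled along $G$.

\begin{defn}
Let $K_G$ be the infimum of all $K\ge0$ for which there is $B\ge0$ such that every instance satisfies
\begin{equation}\label{form}
T_l\le K\,V_U\big(\Psi(z^l)-\mu\big)+B\,E_l\qquad\text{for all large }l.
\end{equation}
Define $\tilde K_G$ in the same way, using only instances with a concave desingularizing function on $U$ and replacing $V_U$ by the exact modulus $\tilde\varphi$.
\end{defn}

The number $B$ may depend on all the parameters, and $\norm{z^l-z^{l-1}}\le E_l$. So lower bounds on these constants apply to every estimate of the form (\ref{old}), whatever the coefficient of its additive term.

\begin{theorem}\label{optimal}
We always have $\sqrt\kappa/21\le\tilde K_G\le K_G$ and $K_G\ge\sqrt{M/\rho_1}$. Moreover:
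\begin{itemize}
\item[(i)] If $G$ is consistently ordered, then $K_G\le(1+\sqrt2)\sqrt{\nu\kappa}$. If $\nu=1$, in particular if $p=2$, then
\[\sqrt{M/\rho_1}\le K_G\le\sqrt{M/\rho_1}+4\sqrt{\rho_2/\rho_1}.\]
\item[(ii)] If $G$ is not consistently ordered, then
\[\frac M{2p\rho_1}\le\tilde K_G\le K_G\le\sqrt\kappa+\frac{2M\lceil\log_2p\rceil}{\rho_1}.\]
\end{itemize}
\end{theorem}

The proof, given at the end of the section, rests on four families of examples. In each family $z^k\to0$ and $\mu=0$, and $E_l/T_l\to0$ uniformly in $l\ge1$ as the parameter of the family tends to its limit. Hence $K$ in (\ref{form}) is at least the limiting ratio of $T_l$ to the modulus. By Fact~\ref{exact}, we may bound $\tilde\varphi$ above by any concave desingularizing function.

We fix $c\in(\rho_1,\rho_2]$ and take $c_i^k=c$ unless stated otherwise. We can always take $L_i^k=c_i^k-\rho_1>0$, so the examples also have the step size format of~\cite{BST,WW}. The two-block examples are placed on an edge of $G$. The remaining blocks then start at $0$ and do not appear in $\Psi$, so they affect nothing.

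\subsection{Two blocks}

Our first example gives the exact leading term.

\begin{example}\label{stairs}
Let $q\in(0,1)$, $S=\{0\}\cup\{q^j:j\ge0\}$ and $A=\frac{c(1-q)}{2(1+q)}$. With blocks $(x,\xi)$ and $y$, put
\[f_1=Ax^2+\iota_{S\times[0,1]}(x,\xi),\qquad f_2=\iota_{[0,1]}(y),\qquad F=-M\xi y.\]
Letting $q\to1$ gives $K_G\ge\sqrt{M/c}$.
\end{example}

\proof The quadratic $x\mapsto Ax^2+\frac c2(x-q^k)^2$ has its vertex midway between $q^{k+1}$ and $q^k$. So $z^k=(q^k,0,0)$ is a PALM sequence. Its values $r_k=Aq^{2k}$ satisfy $r_k-r_{k+1}=\frac c2(q^k-q^{k+1})^2$. Thus $T_l=q^l$ and $E_l/T_l=O(1-q)$.

Let $U$ be a small ball about $0$, and let $u\in U$ with $0\le s<r=\Psi(u)<\infty$. Then $u=(q^j,\xi,y)$ with $M\xi y=r_j-r$. Adding $\delta/\sqrt2$ to both $\xi$ and $y$ raises $\sqrt{\xi y}$ by at least $\delta/\sqrt2$. Hence
\[\dist(u,[\Psi\le s])\le\sqrt{2/M}\big(\sqrt{r_j-s}-\sqrt{r_j-r}\big)=\int_s^r\frac{dt}{\sqrt{2M(r_j-t)}}\le\int_s^r\frac{dt}{\sqrt{2M(t^+-t)}},\]
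where $t^+=\min\{r_i:r_i\ge t\}$. Proposition~\ref{modulus}(i) now gives
\[V_U(r_l)\le\sum_{k\ge l}\sqrt{2(r_k-r_{k+1})/M}=\sqrt{c/M}\;T_l.\]\endproof

The objective in Example~\ref{stairs} is not a KL function. The next two examples show that the order $\sqrt\kappa$ persists for concave KL functions. The first is the extremal case of the Kantorovich inequality.

\begin{example}\label{kant}
Take two scalar blocks with parameters $c_1=c$ and $c_2=\rho_2$. Let $f_1=f_2=0$ and $F(z)=\frac\varepsilon2\ip bz^2$, where $b=(\sqrt{c_1},\sqrt{c_2})/\sqrt{c_1+c_2}$. Letting $\varepsilon\to0$ gives $\tilde K_G\ge\frac12\sqrt{\rho_2/c}$.
\end{example}

\proof The data are admissible for small $\varepsilon$. One sweep maps $z$ to $z-\varepsilon\ip bzv$, where $v=\big(b_1/c_1,(1-\varepsilon b_1^2/c_1)b_2/c_2\big)$. So $z^k=\lambda^kv$ is a PALM sequence, with $\lambda=1-\varepsilon\ip bv\in(0,1)$. We have $T_l=\norm{z^l}$ and $E_l/T_l=O(\varepsilon)$. The function $\varphi(t)=\sqrt{2t/\varepsilon}$ is desingularizing, and
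\[\frac{T_l}{\varphi(\Psi(z^l))}=\frac{\norm v}{\ip bv}\to\frac{c_1+c_2}{2\sqrt{c_1c_2}}\ge\frac12\sqrt{\frac{\rho_2}c}.\]\endproof

In the next example the iterates descend a narrow valley, and at each step they jump between two nearby copies of it. Multiplying $F$, $f$ and all the parameters by a common factor changes neither the iterates nor the ratios of interest. So we normalize $c=1$ and write $m$ for the original ratio $M/c$.

\begin{example}\label{tracks}
Assume $m\ge1$. For small $t>0$, put $q=1-t$, $\varepsilon=mt$, $\theta=\sqrt m\,t/4$, and
\[b=\frac mq+\frac{1-q^2}{q^2},\qquad a=b-\frac{\theta^2(1+q^2)}{q^2}.\]
Let $S_+=\{0\}\cup\{q^{4j}:j\in\mathbb Z\}$, $S_-=q^2S_+$ and $h_\pm(\xi)=\frac\varepsilon8|\xi|\dist(|\xi|,S_\pm)$. With blocks $(\xi,s)$ and $y$, put
\[f_1(\xi,s)=\begin{cases}\frac a2\xi^2+h_\pm(\xi),&\text{if }s=\pm\theta\xi;\\ \infty,&\text{otherwise},\end{cases}\qquad f_2(y)=\frac b2y^2,\qquad F=-m\xi y.\]
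Letting $t\to0$ gives $\tilde K_G\ge\sqrt m/20$.
\end{example}

\proof Both $a$ and $b$ equal $m+(m+2)t+O(t^2)$. So for small $t$, the form $Q=\frac a2\xi^2+\frac b2y^2-m\xi y$ satisfies $Q\ge\frac\varepsilon2(\xi^2+y^2)$. On its domain, $\Psi=Q+h_\pm$.

\textbf{Step 1: the trajectory.} We claim that $z^k=q^{2k}(1,(-1)^k\theta,q)$ is a PALM sequence. The map $(\xi,s,y)\mapsto q^2(\xi,-s,y)$ multiplies $f_1$, $f_2$, $F$ and squared distances by $q^4$. It therefore suffices to check the first sweep. Put
\[P(\xi)=\frac a2\xi^2-mq\xi+\frac12(\xi-1)^2+\frac{\theta^2}2(\xi+1)^2.\]
Up to a common constant, the objective of the first subproblem is $P+h_-$ on the line $s=-\theta\xi$, and $P-2\theta^2\xi+h_+$ on the line $s=\theta\xi$. We have $P'(q^2)=0$, $P''\ge m$ and $h_-(q^2)=0$. So $(q^2,-\theta q^2)$ is a minimizer, provided that
\[\frac m2(\xi-q^2)^2+h_+(\xi)\ge2\theta^2\xi=\frac{mt^2}8\,\xi\qquad\text{for all }\xi>0.\]
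If $|\xi-q^2|\le t/2$, then $\dist(\xi,S_+)\ge q^2-q^4-t/2\ge t$, and the term $h_+$ suffices. Otherwise $(\xi-q^2)^2\ge t^2\xi/4$. This is clear for $\xi\le1$, and for $\xi>1$ it follows from $\xi-q^2\ge t\xi$. In that case the first term suffices. Finally, the second subproblem has the solution $(mq^2+q)/(b+1)=q^3$. The claim follows.

\textbf{Step 2: a desingularizing function.} Let $v$ be a Fr\'echet subgradient of $\Psi$ at $z=(\xi,s,y)\ne0$. The segment $[0,z]$ lies in $\dom\Psi$, and $|h_\pm((1-r)\xi)-h_\pm(\xi)|\le r\varepsilon\xi^2/4$ for $r\in[0,1]$. Testing $v$ in the direction $-z$ gives
\[\norm v\norm z\ge2Q-\varepsilon\xi^2/4\ge\tfrac32Q.\]
Also $\norm z^2\le2(1+\theta^2)Q/\varepsilon$ and $\Psi(z)\le\frac54Q$. Hence $\norm v^2\ge\varepsilon\Psi(z)/2$ for small $t$. This inequality passes to limiting subgradients, so $\varphi(r)=\sqrt{8r/\varepsilon}$ is desingularizing.

\textbf{Step 3: the ratio.} We have $\Psi(z^l)=\big((m+2)t+O(t^2)\big)q^{4l}$. Since $m\ge1$, this gives $\varphi(\Psi(z^l))\le5q^{2l}$ for small $t$, and $E_l=O(t)q^{2l}$. The coordinate $s$ alone gives
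\[T_l\ge\frac{\theta(1+q^2)}{1-q^2}\,q^{2l}=\Big(\frac{\sqrt m}4+o(1)\Big)q^{2l}.\]\endproof

\subsection{Graphs that are not consistently ordered}

The last example is a slowly contracting relative of Powell's cycling example~\cite{Powell}. Its data are semialgebraic.

\begin{proposition}\label{spiral}
If $G$ is not consistently ordered, then $\tilde K_G\ge M/(2pc)$.
\end{proposition}

\proof For a cycle $i_1,\dots,i_m,i_{m+1}=i_1$ of $G$, put $W=\sum_{a=1}^m\operatorname{sign}(i_{a+1}-i_a)$. If $W=0$ for every cycle, then summing these signs along paths from a root in each component gives consistent labels, up to an additive constant. So some cycle has $W\ne0$.

Let each block be $\mathbb C=\R^2$. Let $Q$ be the Hermitian $p\times p$ matrix with $Q_{i_{a+1},i_a}=\ii M/2$ and $Q_{i_a,i_{a+1}}=-\ii M/2$, and all other entries zero. Then $\norm Q\le M$ and $Q=L+L^*$, where $L$ is strictly lower triangular. The unit vector $v$ with entries $1/\sqrt m$ on the cycle satisfies
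\[Qv=0,\qquad v^*Lv=\frac{\ii MW}{2m}.\]
Let $P$ be the orthogonal projection onto $\ker Q$. The operator $PL$ on $\ker Q$ is skew-Hermitian. Hence it has an eigenvalue $\ii\sigma$ with $\sigma$ real and $|\sigma|\ge|v^*Lv|\ge M/(2p)$.

For small $\varepsilon>0$, put
\[F(z)=\tfrac12z^*Qz,\qquad f_i(x_i)=\tfrac\varepsilon2|x_i|^2+\iota_{\{|x_i|\le1\}}.\]
Then $F$ is coupled along $G$ and affine in each block. The subproblems are strongly convex. As long as the constraints are inactive, a sweep is given by
\begin{equation}\label{linear}
(c+\varepsilon+L)(z^{k+1}-z^k)=-(Q+\varepsilon)z^k.
\end{equation}
As $\varepsilon\to0$, the matrix $\varepsilon(Q+\varepsilon)^{-1}(c+\varepsilon+L)$ tends to $P(c+L)$. So it has an eigenvalue $\zeta=\zeta_\varepsilon$ tending to $c+\ii\sigma$. Let $z^0$ be a corresponding eigenvector of norm less than $1$, and put $\lambda=1-\varepsilon/\zeta$. Then
\[|1-\lambda|=\frac\varepsilon{|\zeta|},\qquad1-|\lambda|^2=\frac{\varepsilon(2\operatorname{Re}\zeta-\varepsilon)}{|\zeta|^2}>0.\]
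The sequence $z^k=\lambda^kz^0$ solves (\ref{linear}) with inactive constraints, so it is a PALM sequence.

Each block update lowers $\Psi$ by exactly $(c+\varepsilon/2)|x_i^{k+1}-x_i^k|^2$. Summing geometric series, we find
\[\Psi(z^l)=\frac{(c+\varepsilon/2)\,\varepsilon}{2\operatorname{Re}\zeta-\varepsilon}\norm{z^l}^2,\qquad T_l=\frac{(1+|\lambda|)\,|\zeta|}{2\operatorname{Re}\zeta-\varepsilon}\norm{z^l},\qquad E_l=O(\varepsilon)\norm{z^l}.\]
For small $\varepsilon$, the matrix $Q+\varepsilon$ has no eigenvalue in $(0,\varepsilon)$. Hence $\norm{\nabla\Psi}^2\ge2\varepsilon\Psi$ on the open unit ball, and $\varphi(t)=\sqrt{2t/\varepsilon}$ is desingularizing there. Finally,
\[\frac{T_l}{\varphi(\Psi(z^l))}\to\frac{|c+\ii\sigma|}c\ge\frac M{2pc}.\]\endproof

\noindent{\it Proof of Theorem~\ref{optimal}}. Proposition~\ref{modulus}(ii), applied after shrinking $U$, gives $\tilde K_G\le K_G$. The upper bounds follow from Theorem~\ref{main} and (\ref{Gamma}). For the lower bounds, let $c\downarrow\rho_1$. Example~\ref{stairs} gives $K_G\ge\sqrt{M/\rho_1}$, and Proposition~\ref{spiral} gives the lower bound in (ii). Examples~\ref{kant} and~\ref{tracks} give
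\[\tilde K_G\ge\max\Big\{\tfrac12\sqrt{\rho_2/\rho_1},\ \tfrac1{20}\sqrt{M/\rho_1}\Big\};\]
when $M\le\rho_1$, the first term is the larger one and Example~\ref{tracks} is not needed. Therefore $\kappa\le404\,\tilde K_G^2$, which implies $\tilde K_G\ge\sqrt\kappa/21$.\endproof

\begin{remark}
The parities of consistent labels give a proper two-coloring of $G$. Conversely, a bipartite graph can be numbered consistently. So the blocks can be ordered to obtain the square-root law if and only if the coupling graph is bipartite. Proposition~\ref{spiral} also shows that no argument that applies equally to two and three blocks can give a constant of smaller order than $C$ as $M\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:end}

We have answered question (\ref{question}) up to an absolute factor for two blocks, and up to a factor depending only on $p$ for every coupling graph. The bounds hold without concavity of the desingularizing function. The following problems remain open.
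\begin{itemize}
\item Find the exact two-block constant when $M$ and $\rho_2$ are comparable, and the exact leading term of $\tilde K_G$ as $M\to\infty$.
\item Decide whether the factor $\sqrt\nu$ in Theorem~\ref{main}(iii) is necessary, and identify the graph invariant that governs the coefficient of $M/\rho_1$ in Theorem~\ref{optimal}(ii).
\end{itemize}

\end{document}
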